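# Sharp Error Bounds for CALCS, the Continuous Approximation of Longest Common Subsequence

Claude

*Autonomous unpublished manuscript*

## Abstract

CALCS is a continuous surrogate for the longest common subsequence (LCS) that lets text generators be trained on a sequence-level score by gradient descent. It is justified by a bound of Yavuz et al. (2018), which adds up the decoder's uncertainty along the path of the LCS dynamic program. We show that this bound can fail by an unbounded factor, and we replace it with optimal ones. For arbitrary lengths and per-step uncertainties of at most 1/2, we determine the worst-case error exactly. When the LCS length is also given, we obtain an explicit bound that is always tight within a factor of two and is asymptotically exact, together with a closed formula for equal uncertainties. We also determine the worst case within a factor of three for every individual reference at least as long as the hypothesis. As consequences, the error obeys a square-root law in the total uncertainty, and we identify how small the output entropy must be to guarantee a prescribed accuracy.

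## 1 Introduction

Text generators are usually fitted one token at a time and then judged by discrete scores of whole sequences. One way to close this gap is to train on a continuous surrogate of the score. Yavuz et al. (2018) did this for the LCS, which underlies ROUGE-L (Lin and Och, 2004). Their surrogate, CALCS, runs the LCS dynamic program with each equality test replaced by the probability that the model gives to the reference token.

The main theoretical result of Yavuz et al. (2018, Corollary 1) concerns the error $\delta=\mathrm{CALCS}-\mathrm{LCS}$. Let $\epsilon_j$ be one minus the largest output probability at decoding step $j$. The result states that $|\delta|$ is at most the sum of $\epsilon_j$ over the cells $(i,j)$ on the path of the LCS dynamic program. To our knowledge, no other error bound for CALCS has appeared.

This statement is false in general. We give instances on which the claimed bound tends to zero while the error tends to infinity. The argument can be repaired by maximizing over paths, but a single uncertain step can then make the bound linear in the length of the reference.

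In this paper, we determine how large the error can be. Let the reference have length $m$, let the hypothesis have length $k$, and let their LCS have length $r$. We first show that the worst-case value of $|\delta|$ is itself a CALCS value, that of the matrix whose $j$-th column is constantly $\epsilon_j$. We then prove

$$\delta\le U=\min_{0\le\lambda\le1}\Big\{\lambda(m-r)+\sum_{j\in J}\max\Big((1-\lambda)\epsilon_j,\ 1-\frac{\lambda}{\epsilon_j}\Big)\Big\},$$

where $J$ indexes the $k-r$ largest uncertainties. For all $m,k,r$ and all uncertainty bounds $\epsilon_j\le 1/2$, in any order, some instance has error at least $\max(U/2,\ U-5\sqrt U)$. A consequence is the law

$$-\sum_j\epsilon_j\ \le\ \delta\ \le\ \sqrt{(m-r)\sum_j\epsilon_j},$$

in which neither constant can be improved.

We also show that, for a fixed reference, the error is governed by how often tokens repeat within consecutive blocks. Finally, Yavuz et al. left for future work the control of the error through confidence or entropy penalties. We give asymptotically sharp thresholds for both. All our results are theoretical.

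## 2 Approximating the LCS Metric with CALCS

In this section, we fix notation, recall CALCS, and examine the earlier bound.

An *instance* consists of a reference $\mathbf y=(y_1,\dots,y_m)$, distributions $p_1,\dots,p_k$ on a finite vocabulary $V$, and a hypothesis $\mathbf z=(z_1,\dots,z_k)$ in which $z_j$ is a most probable token of $p_j$. The cell $(i,j)$, in row $i$ and column $j$, is a *match* if $y_i=z_j$ and a *mismatch* otherwise.

### 2.1 CALCS

For a table $f=(f_{i,j})$ and $q\in[0,1]$, write

$$T_qf(i,j)=q\,(1+f_{i-1,j-1})+(1-q)\max(f_{i-1,j},f_{i,j-1}).$$

The operator $T_q$ is monotone in $f$ and commutes with adding a constant to $f$.

**Definition 1.** *The table of a matrix $P\in[0,1]^{m\times k}$ is given by $s_{i,0}=s_{0,j}=0$ and $s_{i,j}=T_{P_{i,j}}s(i,j)$. Its value is $S(P)=s_{m,k}$. The CALCS of an instance is $S(P)$ for $P_{i,j}=p_j(y_i)$.*

The usual LCS table $(r_{i,j})$ is the table of the 0/1 matrix of matches. We put

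$$r=r_{m,k},\qquad \delta=s_{m,k}-r.$$

**Definition 2.** *An instance has profile $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_k)\in[0,1]^k$ if $1-\max(p_j)\le\epsilon_j$ for all $j$. We write $E=\sum_j\epsilon_j$.*

Thus $P_{i,j}\ge1-\epsilon_j$ at matches and $P_{i,j}\le\epsilon_j$ at mismatches. Worst cases range over all vocabularies. Our examples use zero probabilities and sometimes ties. Since $S$ is continuous, softmax outputs with unique maximizers come arbitrarily close to them.

The value $S(P)$ has a useful description as a **coin walk**. Place an independent coin with heads probability $P_{i,j}$ on each cell. A walker starts at $(m,k)$ and tosses the coin of its current cell $(i,j)$. On heads it moves to $(i-1,j-1)$. On tails it chooses between $(i-1,j)$ and $(i,j-1)$. It stops when a coordinate reaches zero.

By induction on $i+j$, the largest expected number of heads from $(i,j)$ is $s_{i,j}$. It is achieved by the *optimal walk*, which on tails moves to the neighbor with the larger value of $s$, breaking ties in a fixed way. Call a head *false* if it occurs at a mismatch. The other heads form a common subsequence of $\mathbf y$ and $\mathbf z$, so there are at most $r$ of them.

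We will use three basic properties. The inequalities in (a) are Lemma 1 of Yavuz et al. (2018).

**Lemma 1.** *[Monotonicity and superadditivity] Let $s$ be the table of any matrix $P$.*

*(a) The differences $s_{i,j}-s_{i-1,j}$ and $s_{i,j}-s_{i,j-1}$ lie in $[0,1]$. Consequently $T_qs(i,j)$ is nondecreasing in $q$, and $s_{i,j}\le1+s_{i-1,j-1}$.*

*(b) Let $P_1,\dots,P_n$ be contiguous submatrices of $P$, each lying in strictly later rows and columns than the one before. Then $S(P)\ge\sum_lS(P_l)$.*

*(c) A single column with entries $q_1,\dots,q_n$ has value $1-\prod_i(1-q_i)$.*

*Proof.* The proof is in Appendix A. □

### 2.2 On the Path Bound

Let $(0,0),(i_1,j_1),\dots,(i_q,j_q)=(m,k)$ be the path of the LCS dynamic program. Corollary 1 of Yavuz et al. (2018) asserts that

$$|\delta|\le\sum_{w=1}^q\big(1-\max(p_{j_w})\big).\tag{1}$$

**Proposition 1.** *For every integer $t\ge3$, there is an instance with $m=k$ and a unique path for which the right side of (1) is $1/t$, while $\delta\ge(1-1/e)\,t-1>1/t$.*

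*Proof.* Take $m=k=t^3+1$, $\mathbf y=(\mathtt B,\mathtt A,\dots,\mathtt A)$ and $\mathbf z=(\mathtt C,\dots,\mathtt C,\mathtt B)$. For $j\le t$, let $p_j(\mathtt A)=t^{-2}$ and $p_j(\mathtt C)=1-t^{-2}$. For $j>t$, let $p_j(z_j)=1$.

The only match is $(1,k)$, so $r=1$. Traced backwards, the path must follow column $k$ to $(1,k)$, move to $(0,k-1)$, and follow row $0$. It meets each of the first $t$ columns once, so the sum in (1) is $1/t$.

Now split the $t^3$ rows carrying $\mathtt A$ into $t$ consecutive blocks of $t^2$ rows, and pair the $j$-th block with column $j$. Lemma 1(b,c) gives

$$s_{m,k}\ge t\big(1-(1-t^{-2})^{t^2}\big)\ge(1-1/e)\,t.\qquad\square$$

The gap in the original argument lies in Case 2 of their Lemma 2. The error at a mismatch is bounded through the larger of the errors at its two neighbors, and that neighbor need not lie on the path.

What the argument does prove is $|\delta|\le W$. Here $W$ is the largest sum of $\epsilon_j$ over the interior cells of a backward path from $(m,k)$ that moves diagonally at matches and in either axis direction at mismatches. When $r=0$, this is

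$$W=E+(m-1)\max_j\epsilon_j.\tag{2}$$

We use this repaired bound as a point of comparison.

## 3 On the Worst-Case Error

We first bound the error, and then build instances that meet the bounds. After that we specialize to a fixed reference and derive ways of controlling the error.

### 3.1 Bounding the Error

Let $Q(a;\boldsymbol\epsilon)$ be the value of the matrix with $a$ rows whose $j$-th column is constantly $\epsilon_j$.

**Lemma 2.** *[Comparison] Consider an instance with profile $\boldsymbol\epsilon$, and let $I$ be the set of columns used by any one longest common subsequence. Then*

$$-Q(m;\boldsymbol\epsilon)\le-\sum_{j\in I}\epsilon_j\le\delta\le Q(m;\boldsymbol\epsilon).$$

*Proof.* Apply Lemma 1(b) to the $r$ cells of the subsequence. For the constant-column matrix this gives the first inequality. For $P$ it gives $s_{m,k}\ge\sum_{j\in I}(1-\epsilon_j)$, which is the second.

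For the third, let $v$ be the table of the constant-column matrix. We prove $s_{i,j}\le r_{i,j}+v_{i,j}$ by induction on $i+j$. On the boundary all three terms vanish.

CASE 1: $y_i=z_j$. By Lemma 1(a),

$$s_{i,j}\le1+s_{i-1,j-1}\le 1+r_{i-1,j-1}+v_{i-1,j-1}\le r_{i,j}+v_{i,j}.$$

CASE 2: $y_i\ne z_j$. The LCS table is monotone, so $s\le r_{i,j}+v$ at all three predecessors of $(i,j)$. Using $P_{i,j}\le\epsilon_j$ and Lemma 1(a) for $v$, we get

$$s_{i,j}\le r_{i,j}+T_{P_{i,j}}v(i,j)\le r_{i,j}+T_{\epsilon_j}v(i,j)=r_{i,j}+v_{i,j}.\qquad\square$$

To obtain an explicit bound that also takes $r$ into account, we charge a price $\lambda\in[0,1]$ for each row that the walker uses. Define $g_\lambda(0)=0$ and

$$g_\lambda(\epsilon)=\max\big\{(1-\lambda)\epsilon,\ 1-\lambda/\epsilon\big\}\qquad(0<\epsilon\le1).$$

The two terms are the expected net gains from tossing once in a column and from tossing in it until a head appears. The function $g_\lambda(\epsilon)$ is continuous in $\lambda$, is nondecreasing in $\epsilon$, and takes values in $[0,1-\lambda]$.

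From now on let $a=m-r$ and $b=k-r$, let $J$ index $b$ largest entries of $\boldsymbol\epsilon$, and put

$$U=\min_{0\le\lambda\le1}\Big\{\lambda a+\sum_{j\in J}g_\lambda(\epsilon_j)\Big\}.\tag{3}$$

For a table of the form $f_{i,j}=\lambda i+\gamma_1+\dots+\gamma_j$, direct calculation gives

$$T_qf(i,j)-f_{i,j}=q(1-\lambda-\gamma_j)-(1-q)\min(\lambda,\gamma_j)=D(q,\gamma_j),\tag{4}$$

where

$$D(q,\gamma)=\max\{q(1-\lambda)-\gamma,\ q(1-\gamma)-\lambda\}.$$

On $[0,1]^2$, the function $D$ is nondecreasing in $q$ and nonincreasing in $\gamma$. By the definition of $g_\lambda$,

$$D(\epsilon,g_\lambda(\epsilon))=0.\tag{5}$$

**Lemma 3.** *[Pricing] Every instance with profile $\boldsymbol\epsilon$ and LCS length $r$ satisfies $\delta\le U$.*

*Proof.* Fix $\lambda$. Let $\theta=\max_{j\notin J}g_\lambda(\epsilon_j)$, with $\theta=0$ if $r=0$. Put

$$\gamma_j=\max(g_\lambda(\epsilon_j),\theta),\qquad \beta=1-\lambda-\theta\ge0,$$

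and let $f$ be the table in (4). We prove $s_{i,j}\le f_{i,j}+\beta r_{i,j}$ by induction on $i+j$. On the boundary the right side is nonnegative.

CASE 1: $y_i=z_j$. By Lemma 1(a),

$$s_{i,j}\le1+f_{i-1,j-1}+\beta(r_{i,j}-1)=f_{i,j}+\beta r_{i,j}+\theta-\gamma_j\le f_{i,j}+\beta r_{i,j}.$$

CASE 2: $y_i\ne z_j$. At all three predecessors, $s\le f+\beta r_{i,j}$. Hence, by (4),

$$s_{i,j}\le f_{i,j}+\beta r_{i,j}+D(P_{i,j},\gamma_j).$$

The last term is at most $D(\epsilon_j,g_\lambda(\epsilon_j))=0$. This completes the induction.

Since $g_\lambda$ is nondecreasing, $\gamma_j=g_\lambda(\epsilon_j)$ for $j\in J$, and $\gamma_j=\theta$ for the other $r$ indices. Therefore

$$s_{m,k}\le\lambda m+\sum_{j\in J}g_\lambda(\epsilon_j)+r\theta+\beta r=r+\lambda a+\sum_{j\in J}g_\lambda(\epsilon_j).$$

Minimizing over $\lambda$ proves the lemma. □

**Remark 1.** The upper bounds on $\delta$ in Lemmas 2 and 3 use only that the mismatch entries of column $j$ are at most $\epsilon_j$. They therefore remain true when $\epsilon_j$ is replaced by the second largest probability of $p_j$, which never exceeds $1/2$. In particular, nothing is lost by assuming $\epsilon_j\le1/2$ when studying the largest value of $\delta$.

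### 3.2 Attaining the Bounds

Let $\boldsymbol\epsilon_J$ be the subsequence of $\boldsymbol\epsilon$ indexed by $J$, in its original order.

**Lemma 4.** *For every $\boldsymbol\epsilon\in[0,1/2]^k$ and $0\le r\le\min(m,k)$, some instance with profile $\boldsymbol\epsilon$ and LCS length $r$ has $\delta\ge Q(a;\boldsymbol\epsilon_J)$.*

*Proof.* Let $\mathbf y=(\mathtt A,\dots,\mathtt A)$. For $j\notin J$, let $p_j(\mathtt A)=1$. For $j\in J$, let $p_j(\mathtt A)=\epsilon_j$, $p_j(\mathtt C)=1-\epsilon_j$ and $z_j=\mathtt C$. The LCS length is $r$.

Let $v$ be the table defining $Q(a;\boldsymbol\epsilon_J)$, and let $\rho_j$ count the indices in $\{1,\dots,j\}\setminus J$. We claim that

$$s_{i+\rho_j,\,j}\ge\rho_j+v_{i,\,j-\rho_j}\qquad(0\le i\le a).$$

We use induction on $j$, and for fixed $j$ on $i$. The case $j=0$ is trivial. If $j\notin J$, then $s_{i+\rho_j,j}=1+s_{i+\rho_{j-1},j-1}$, and the claim follows. If $j\in J$ and $i=0$, then $s_{\rho_j,j}\ge s_{\rho_j,j-1}\ge\rho_j$. If $j\in J$ and $i\ge1$, both sides are obtained by applying $T_{\epsilon_j}$ to entries for which the claim is known.

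Taking $(i,j)=(a,k)$ finishes the proof. □

**Lemma 5.** *For $\boldsymbol\epsilon\in[0,1/2]^k$, we have $Q(a;\boldsymbol\epsilon_J)\ge\max\{U/2,\ U-5\sqrt U\}$.*

*Proof.* Renumber $J$ as $1,\dots,b$, and let $v$ be the table defining $Q(a;\boldsymbol\epsilon_J)$. The function $G(\lambda)=\sum_{j\le b}g_\lambda(\epsilon_j)$ is continuous, with $G(0)\ge0$ and $G(1)=0$. Hence $\lambda a=G(\lambda)$ for some $\lambda\in[0,1]$. For this $\lambda$, put

$$f_{i,j}=\lambda i+\sum_{l\le j}g_\lambda(\epsilon_l)-\lambda a.$$

This table is nonpositive on the boundary of the $a\times b$ grid. By (4) and (5), it satisfies the same recursion as $v$. So $v\ge f$, and

$$v_{a,b}\ge G(\lambda)=\tfrac12\big(\lambda a+G(\lambda)\big)\ge U/2.$$

The bound $U-5\sqrt U$ needs a nonlinear comparison table and is proved in Appendix B. □

We can now state the main result.

**Theorem 1.** *Fix $m,k\ge1$ and $\boldsymbol\epsilon\in[0,1/2]^k$, and consider all instances with these lengths and this profile.*

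*(a) The largest value of $|\delta|$ is exactly $Q(m;\boldsymbol\epsilon)$. It is attained by an instance with $\max(p_j)=1-\epsilon_j$ for all $j$.*

*(b) Let $0\le r\le\min(m,k)$. Among instances with LCS length $r$, the smallest value of $\delta$ is minus the sum of the $r$ largest $\epsilon_j$. The supremum $\Delta$ of $\delta$ over these instances satisfies*

$$\max\{U/2,\ U-5\sqrt U\}\le\Delta\le U.$$

*(c) If every $\epsilon_j$ equals $\epsilon$, then, with $a=m-r$ and $b=k-r$,*

$$\Delta=\sum_{t=1}^{\min(a,b)}\Pr\big[\mathrm{Bin}(a+b-t,\ \epsilon)\ge t\big].\tag{6}$$

*Proof.* (a) Combine Lemma 2 with the instance of Lemma 4 for $r=0$.

(b) The bounds on $\Delta$ follow from Lemmas 3, 4 and 5. The lower bound on $\delta$ follows from Lemma 2.

To attain that lower bound, let $j_1<\dots<j_r$ index the $r$ largest $\epsilon_j$, and let $\mathbf y$ have distinct tokens. Put $z_{j_l}=y_l$ and $p_{j_l}(y_l)=1-\epsilon_{j_l}$. At every step, give all remaining probability to one token outside $\mathbf y$. The LCS length is $r$, and the only nonzero entries of $P$ are at the cells $(l,j_l)$. The walker tosses each coin at most once, so $s_{m,k}\le\sum_l(1-\epsilon_{j_l})$.

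(c) *Upper bound.* Let $N\le\min(m,k)$ be the number of heads of the optimal walk. Then

$$\delta=\mathbb E[N-r]\le\sum_{t=1}^{\min(a,b)}\Pr[N\ge r+t].$$

Take independent uniform variables $\omega_1,\omega_2,\dots$ on $[0,1]$, independent of the coins at matches. Let the $n$-th mismatch visited show heads when $\omega_n$ is smaller than its entry of $P$. This does not change the law of the walk.

Suppose $N\ge r+t$. A head lowers $i+j$ by two and a tail lowers it by one, so the walk has at most $m+k-2(r+t)=a+b-2t$ tails. It also has at least $t$ false heads. The $t$-th false head therefore occurs among the first $a+b-t$ tosses at mismatches. Hence at least $t$ of $\omega_1,\dots,\omega_{a+b-t}$ are smaller than $\epsilon$. This bounds $\Pr[N\ge r+t]$ by the $t$-th term of (6).

*Lower bound.* By Lemma 4, it suffices to give a walk on the constant $a\times b$ matrix whose expected number of heads is at least the sum in (6). Read the tosses from an infinite sequence of independent coins with heads probability $\epsilon$. On tails, decrease the larger coordinate, choosing the row in a tie.

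Heads do not change $i-j$, so they do not affect these choices. After $\ell$ heads and $n$ tails, the smaller coordinate is thus

$$\min\big(a,\ b,\ \lfloor(a+b-n)/2\rfloor\big)-\ell.$$

Let $t\le\min(a,b)$, and suppose that the first $a+b-t$ coins contain at least $t$ heads. Before the $t$-th head we have $n\le a+b-2t$ and $\ell\le t-1$, so the smaller coordinate is at least one. The walk therefore collects that head. Summing over $t$ proves (6). □

Both losses in part (b) are necessary. For $m=k=1$ and $r=0$, we have $\Delta=\epsilon$ and $U=2\epsilon/(1+\epsilon)$, so the factor $1/2$ cannot be raised.

For the square-root term, take a constant profile $\epsilon=1/n$ with $n\ge2$, and take $a=nb$. The expression in (3) is at least $\lambda nb+b(1-\lambda n)=b$, with equality at $\lambda=0$. So $U=b$. As $n\to\infty$, the sum (6) tends to

$$\mathbb E\min(\mathrm{Poisson}(b),b)=b-e^{-b}b^{b+1}/b!,$$

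which is $b-(1+o(1))\sqrt{b/2\pi}$ for large $b$.

**Corollary 1.** *[Square-root law] Every instance with profile $\boldsymbol\epsilon\in[0,1]^k$ satisfies*

$$-E\le\delta\le\sqrt{(m-r)E},$$

*and neither side can be multiplied by a constant smaller than one. If every $\epsilon_j$ equals $\epsilon$, then*

$$-r\epsilon\le\delta\le\frac{\epsilon}{1+\epsilon}\,(m+k-2r).\tag{7}$$

*Proof.* The lower bounds follow from Lemma 2. For $\lambda>0$, the AM–GM inequality gives $1-\lambda\le1/(4\lambda)$ and $1-\lambda/\epsilon\le\epsilon/(4\lambda)$. Hence $g_\lambda(\epsilon)\le\epsilon/(4\lambda)$, and

$$U\le\lambda a+\frac{E}{4\lambda}.$$

If $0<E\le a$, the choice $\lambda=\frac12\sqrt{E/a}$ gives $U\le\sqrt{aE}$. If $E>a$, taking $\lambda=1$ in (3) gives $U\le a\le\sqrt{aE}$. If $E=0$, then $U=0$. For (7), take $\lambda=\epsilon/(1+\epsilon)$, for which $g_\lambda(\epsilon)=\lambda$.

The value $-E$ is attained in Theorem 1(b) when $r=k$. In the example with $\epsilon=1/n$ and $a=nb$, we have $\sqrt{aE}=b$ and $\Delta\ge b-5\sqrt b$. □

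For comparison, charging $\epsilon$ to each of the $m+k-r$ steps in (1) gives $r\epsilon+(m+k-2r)\epsilon$. Inequality (7) replaces this sum by the larger of its two terms, after dividing the second by $1+\epsilon$.

For uneven profiles the gain is unbounded. Let $m=k$ and $r=0$, let one step have uncertainty $1/2$, and let the others have uncertainty $\epsilon$. The repaired bound (2) is at least $m/2$, whereas $\lambda=\epsilon$ in (3) gives $U\le2\epsilon m+1$.

### 3.3 Fixing the Reference

The instances of Lemma 4 use a reference made of one repeated token. In training the reference is given, so we next ask for the worst case over decoders alone.

For an interval $Y$ of positions, let $\mu(Y)$ be the largest number of times that one token of $\mathbf y$ occurs in $Y$, with $\mu(\emptyset)=0$. Define

$$R=\max_{Y_1,\dots,Y_k}\ \sum_{j=1}^k\Big(1-(1-\epsilon_j)^{\mu(Y_j)}\Big).$$

The maximum is over disjoint, possibly empty intervals of $\{1,\dots,m\}$ listed in increasing order.

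**Theorem 2.** *Fix any reference $\mathbf y$ and any $\boldsymbol\epsilon\in[0,1/2]^k$. Every instance with this reference and profile has $|\delta|\le E+2R$, and some such instance has $\delta\ge R$. If $k\le m$, the worst-case value of $|\delta|$ therefore lies in $[R,3R]$. If in addition $\mathbf y$ has no repeated token, it is exactly $E$.*

The condition $k\le m$ covers the training procedure of Yavuz et al. (2018), which decodes for $m$ steps.

*Proof.* *Lower bound.* Take intervals attaining $R$. Let $p_j$ give probability $\epsilon_j$ to a most frequent token of $Y_j$, or to any reference token if $Y_j$ is empty. Let it give probability $1-\epsilon_j$ to a token $z_j$ outside $\mathbf y$. Then $r=0$, and Lemma 1(b,c) gives $\delta\ge R$.

*Upper bound.* Lemma 2 gives $\delta\ge-E$. In the other direction, $\delta$ is at most the expected number of false heads of the optimal walk. The first toss in column $j$ is a false head with probability at most $\epsilon_j$, so first tosses contribute at most $E$.

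Let $Y_j$ now be the random interval of rows in which the walk makes its later tosses in column $j$. If $Y_j$ is nonempty and $j'<j$, any first toss in column $j'$ is in a row at most $\min Y_j$. All rows of $Y_{j'}$ are then smaller than $\min Y_j$. So $Y_1,\dots,Y_k$ are always admissible in the definition of $R$.

Fix $j$. Condition on the coins in columns greater than $j$, which determine whether and where the walk first tosses in column $j$. Condition also on that first toss and on the coins at the matches of column $j$. This determines a list of mismatch rows $i_1>\dots>i_n$, possibly empty, whose coins the walk goes on to toss in column $j$ until one shows heads. These coins are still independent.

Put $\pi_t=\prod_{l\le t}(1-P_{i_l,j})$, and let $\tau$ be the number of these coins that are tossed. Under the conditioning, one of them yields a false head with probability $1-\pi_n$. Since $\Pr[\tau\ge t]=\pi_{t-1}$ for $1\le t\le n$,

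$$\mathbb E[1-\pi_\tau]=\sum_{t=1}^n\pi_{t-1}(\pi_{t-1}-\pi_t)\ge\frac12\sum_{t=1}^n(\pi_{t-1}^2-\pi_t^2)\ge\frac{1-\pi_n}{2}.\tag{8}$$

Each token occurs at most $\mu(Y_j)$ times in the rows $i_1,\dots,i_\tau$, and none of these tokens is $z_j$. Hence

$$\pi_\tau\ge\prod_{w\ne z_j}(1-p_j(w))^{\mu(Y_j)}\ge(1-\epsilon_j)^{\mu(Y_j)}.$$

Combine this with (8), remove the conditioning, and sum over $j$. The expected number of false heads among later tosses is at most

$$2\,\mathbb E\sum_j\Big(1-(1-\epsilon_j)^{\mu(Y_j)}\Big)\le2R.$$

If $k\le m$, singleton intervals show that $E\le R$, so $E+2R\le3R$. If $\mathbf y$ has no repeated token, the mismatch entries of column $j$ sum to at most $\epsilon_j$. The expected number of false heads is then at most $E$, which matches the lower bound $R\ge E$. □

### 3.4 Controlling the Error

Yavuz et al. (2018) suggested tightening the approximation by penalizing low confidence or high entropy. We now determine what such penalties have to achieve. Let $H(p)$ denote entropy in nats, and let $h(u)=-u\ln u-(1-u)\ln(1-u)$.

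**Corollary 2.** *Let $0<u\le1/8$. Each of the two conditions*

$$\sum_j\big(1-\max(p_j)\big)\le u^2m,\qquad\qquad\sum_jH(p_j)\le u\,h(u)\,m$$

*implies $|\delta|\le um$. For fixed $u$ and $k=m\to\infty$, there are instances that satisfy both conditions and have $\delta=(1-o(1))\,um$.*

*Proof.* The first condition suffices by Corollary 1. Assume the second. Since $H(p_j)\ge-\ln\max(p_j)\ge1-\max(p_j)$, Corollary 1 gives $-\delta\le uh(u)m\le um$.

For the upper bound, put $\psi(\eta)=\eta h(\eta)$. The function

$$\psi''(\eta)=2\ln\frac{1-\eta}{\eta}-\frac1{1-\eta}$$

is decreasing, and it is positive at $1/8$. So $\psi'$ is concave and increases on $(0,1/8]$. Also $\psi'(1/8)<0.63<\ln2=\psi'(1/2)$. It follows that $\psi'\le\psi'(u)$ on $(0,u]$ and $\psi'\ge\psi'(u)$ on $[u,1/2]$. Thus $\psi$ lies above its tangent at $u$ throughout $[0,1/2]$.

Let $\nu=1/\psi'(u)>1$ and $\lambda=u-\nu\psi(u)$. We have $0<\lambda<u$ because $\psi'(u)>h(u)$. The tangent inequality reads $\eta-\lambda\le\nu\eta h(\eta)$. Together with $\eta\le h(\eta)$, it gives

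$$g_\lambda(\eta)\le\nu h(\eta)\qquad(0\le\eta\le1/2).$$

Let $\eta_j$ be the second largest probability of $p_j$. Merging all other tokens into one shows that $h(\eta_j)\le H(p_j)$. By Lemma 3 and Remark 1,

$$\delta\le\lambda m+\nu\sum_jH(p_j)\le(\lambda+\nu\psi(u))\,m=um.$$

For sharpness, use the instance of Lemma 4 with $r=0$, where $n=\lfloor um\rfloor$ entries of the profile equal $u$ and the rest vanish. It satisfies both conditions. Since $\lambda m+n(1-\lambda/u)\ge n$ for all $\lambda$, we have $U=n$. Lemma 5 then gives $\delta\ge n-5\sqrt n$. □

The same bounds quantify the effect of dividing the logits by a temperature $\alpha$, which is the control that Yavuz et al. adopted.

**Corollary 3.** *Suppose that at every step the largest logit exceeds all others by at least $\Gamma>0$. At temperature $\alpha$,*

$$-r\,(|V|-1)\,e^{-\Gamma/\alpha}\le\delta\le\frac{m+k-2r}{2+e^{\Gamma/\alpha}}.$$

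*Proof.* Every token other than $z_j$ has probability at most $1/(1+e^{\Gamma/\alpha})$. The lower bound follows from Lemma 2. The upper bound follows from (7) and Remark 1. □

In particular, their conclusion that $\delta\to0$ as $\alpha\to0$ remains valid when the largest logits are unique. Our bound on the overestimate does not depend on the size of the vocabulary.

## 4 Related Work

**Continuous Text Metrics.** The closest work is that of Yavuz et al. (2018). They introduced CALCS, proved its monotonicity, and proposed bounding its error through peakedness by an induction over matches and mismatches. Differentiable versions of BLEU were studied by Zhukov and Kretov (2017) and Casas et al. (2018). More recently, Zouhar et al. (2026) relaxed ChrF, BLEU and $n$-gram ROUGE, with guarantees relative to expectations under independent sampling. Those results concern $n$-gram counts and do not bound the error of an LCS surrogate.

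**Differentiable Dynamic Programming.** Cuturi and Blondel (2017) and Mensch and Blondel (2018) smooth the minimum or maximum in a dynamic program. Ofitserov et al. (2019) and Petersen et al. (2021) give relaxations of edit distance. CALCS keeps the maximum and softens only the equality test, so bounds on the bias of a smoothed maximum do not apply to it.

**Sequential Stochastic Optimization.** The coin walk is an online counterpart of the Bernoulli matching model (Boutet de Monvel, 1999; Majumdar and Nechaev, 2005), in which all coins are seen in advance. Several of our tools adapt known ideas. Deterministic relaxations with a square-root loss appear in Gallego and van Ryzin (1994), and linear relaxations of stochastic knapsack in Dean et al. (2008). The balanced price in Lemma 5 is the device behind factor-two prophet inequalities (Samuel-Cahn, 1984; Kleinberg and Weinberg, 2012). Inequality (8) is essentially the stem inequality of Gupta et al. (2017), whose adaptivity gap was sharpened by Bradac et al. (2019). Our proofs do not assume any of these results.

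## 5 Conclusion and Future Work

We replaced the path bound for CALCS with the exact worst-case error for every profile in $[0,1/2]^k$. For a given LCS length, we gave an explicit bound that is asymptotically exact and a closed formula for constant profiles. These results yield sharp confidence and entropy thresholds. We also showed that, for a fixed reference, overestimation is governed by local repetition.

Two quantities remain undetermined: the exact value of $\Delta$ when $r>0$ and the profile is not constant, and the best constant in Theorem 2. Our optimality statements concern worst cases, and a bound that uses the full pattern of matches, such as $W$, can be smaller on a particular instance. Whether the penalties of Section 3.4 improve trained models is an empirical question that we have not tested.

## A Proof of Lemma 1

*Proof.* (a) Differences along the boundary vanish. For $i,j\ge1$ we use induction on $i+j$. By the inductive hypothesis, $s_{i-1,j}$ and $s_{i,j-1}$ both lie in $[s_{i-1,j-1},\,s_{i-1,j-1}+1]$. Their maximum is therefore at most $1+s_{i-1,j-1}$. This shows that $T_qs(i,j)$ is nondecreasing in $q$, and that

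$$\max(s_{i-1,j},s_{i,j-1})\le s_{i,j}\le1+s_{i-1,j-1}\le1+\min(s_{i-1,j},s_{i,j-1}).$$

(b) Let a submatrix occupy rows $i_0+1,\dots,i_1$ and columns $j_0+1,\dots,j_1$, and let $s'$ be its table. We have

$$s_{i_0+i,\,j_0+j}\ge s_{i_0,j_0}+s'_{i,j}.$$

For $i=0$ or $j=0$ this follows from (a), and elsewhere it follows by induction through $T$. Thus $s_{i_1,j_1}-s_{i_0,j_0}$ is at least the value of the submatrix. Add these inequalities over the submatrices, using (a) between consecutive ones.

(c) For one column, the recursion reads $1-s_{i,1}=(1-q_i)(1-s_{i-1,1})$. □

## B Proof of the Second Bound in Lemma 5

Renumber $J$ as $1,\dots,b$, and let $v$ be the table defining $Q(a;\boldsymbol\epsilon_J)$. We must show that $v_{a,b}\ge U-5\sqrt U$. This is trivial for $U\le25$, so assume $U>25$ and put

$$L=\sqrt U,\qquad K=L+2,\qquad\kappa=K/L^2.$$

We first choose a plan for the walker that leaves some rows in reserve. We then show that the reserve absorbs the randomness of the tosses, whatever the order of the columns.

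**Step 1: Choosing a plan.** A *plan* gives each column one of three types. The type determines a reward $x_j$ and a cost $c_j$, measured in rows.

| Type | Intended behavior | $x_j$ | $c_j$ |
|---|---|---|---|
| idle | ignore the column | $0$ | $0$ |
| single | toss once | $\epsilon_j$ | $\epsilon_j$ |
| repeated | toss until heads | $1$ | $1/\epsilon_j$ |

Write $X_j=\sum_{l\le j}x_l$ and $C_j=\sum_{l\le j}c_l$.

Start with all columns idle. Change the columns with $\epsilon_j>0$ to single, one at a time. Then change them to repeated, one at a time, in order of nonincreasing $\epsilon_j$. Each change raises $X_b$ by at most one.

Initially $X_b=0\le U-K$. At the end, $X_b$ is the number of positive $\epsilon_j$, which is at least $U$ by taking $\lambda=0$ in (3). Fix the last plan in this sequence with $X_b\le U-K$. It is not the final plan, and

$$U-K-1<X_b\le U-K.\tag{9}$$

If the next change is from idle to single, put $d=1$. Otherwise the next change makes a column with some entry $\epsilon_*$ repeated, and we put $d=1+1/\epsilon_*$. With $\lambda=1/d$, we claim that

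$$g_\lambda(\epsilon_j)=x_j-\lambda c_j\quad\text{for all }j.$$

In the first case both sides vanish. In the second case, idle columns have $\epsilon_j=0$, single columns have $\epsilon_j\le\epsilon_*$, and repeated columns have $\epsilon_j\ge\epsilon_*$. The claim then follows from the identity

$$(1-\lambda/\epsilon)-(1-\lambda)\epsilon=(1-\epsilon)\big(1-\lambda(1+1/\epsilon)\big).$$

Substituting the claim in (3) gives $U\le X_b+(a-C_b)/d$. By (9),

$$a-C_b\ge Kd.\tag{10}$$

For a column that is not idle, put $d_j=c_j/x_j$. This is $1$ for a single column and $1/\epsilon_j$ for a repeated one. In both cases $1\le d_j\le d$ and $c_j\le d_j$.

**Step 2: A comparison table.** For $\sigma>0$, let

$$\Phi(\sigma)=2K\ln(1+Kd/\sigma).$$

This function is positive and decreasing. Differentiating gives

$$-\Phi'(\sigma)\ge K/\sigma\quad(\sigma\le Kd),\qquad\Phi''(\sigma)\le2K/\sigma^2\quad(\sigma>0).\tag{11}$$

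Call $\sigma=i-C_j$ the *slack* of the cell $(i,j)$. We prove by induction on $i+j$ that every cell with positive slack satisfies

$$v_{i,j}\ge(1-\kappa)X_j-\Phi(\sigma).\tag{12}$$

Positive slack forces $i\ge1$. For $j=0$ the right side is negative. If column $j$ is idle, (12) follows from $v_{i,j}\ge v_{i,j-1}$. Otherwise there are two cases.

CASE 1: $\sigma\le Ld_j+1$. Then $\sigma+c_j\le Kd_j\le Kd$. By (11), $-\Phi'\ge1/d_j$ on $[\sigma,\sigma+c_j]$, so $\Phi(\sigma)-\Phi(\sigma+c_j)\ge x_j$. The cell $(i,j-1)$ has slack $\sigma+c_j$. Therefore

$$v_{i,j}\ge v_{i,j-1}\ge(1-\kappa)X_{j-1}+x_j-\Phi(\sigma)\ge(1-\kappa)X_j-\Phi(\sigma).$$

CASE 2: $\sigma>Ld_j+1$. Let $\chi$ equal $1$ with probability $\epsilon_j$ and $0$ otherwise. Define a random cell $(i',j')$ as follows. If $\chi=1$, it is $(i-1,j-1)$. If $\chi=0$, it is $(i,j-1)$ for a single column and $(i-1,j)$ for a repeated one. The recursion for $v$ gives

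$$v_{i,j}\ge\epsilon_j+\mathbb E\,v_{i',j'}.$$

The slack of $(i',j')$ is $\sigma+\xi$, where $\xi=\epsilon_j-\chi$ for a single column and $\xi=\chi/\epsilon_j-1$ for a repeated one. For both types,

$$\xi\ge-1,\qquad\mathbb E\,\xi=0,\qquad\mathbb E\,\xi^2\le\epsilon_jd_j^2,\qquad\mathbb E\,X_{j'}=X_j-\epsilon_j.$$

In particular $\sigma+\xi>Ld_j>0$, so the inductive hypothesis applies to $(i',j')$. Taylor's theorem and (11) give

$$\mathbb E\,\Phi(\sigma+\xi)\le\Phi(\sigma)+\frac{K}{(Ld_j)^2}\,\epsilon_jd_j^2=\Phi(\sigma)+\kappa\epsilon_j.$$

It follows that

$$v_{i,j}\ge\epsilon_j+(1-\kappa)(X_j-\epsilon_j)-\Phi(\sigma)-\kappa\epsilon_j=(1-\kappa)X_j-\Phi(\sigma).$$

This proves (12).

**Step 3: Conclusion.** By (10), the slack of $(a,b)$ is at least $Kd$, and $\Phi(Kd)=2K\ln2$. By (9), $\kappa X_b\le\kappa U=K$. Hence (9) and (12) give

$$v_{a,b}\ge U-1-(2+2\ln2)K\ge U-3.4L-7.8\ge U-5L,$$

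where the last step uses $L\ge5$. □
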